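# The Computational Complexity of Finding Stationary Points of Perturbed Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a first-order stationary point of a smooth function on a box is CLS-complete, and finding a second-order stationary point is PLS-complete. The known proofs rest on exponentially small gradients and curvatures, so they give no guarantee once the objective is perturbed. We show that both classifications survive perturbation. First, for an absolute constant $\gamma>0$, it is PLS-complete to find any point at which the Hessian of a 1-smooth function has no eigenvalue below $-\gamma$. This holds even if every point is an approximate first-order stationary point, and even after an adversary adds any function of curvature at most $\gamma$. Second, finding a first-order stationary point of a coercive 1-smooth function remains CLS-complete, under randomized reductions, after adding a Gaussian linear term of any size and any fixed function of inverse-polynomial curvature. For functions with Lipschitz gradient, neither problem is therefore easier in the smoothed model than in the worst case.

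## 1 Introduction

**Background and motivation.** Algorithms for minimizing a non-convex function $f$ usually aim for a first-order stationary point (FOSP), where the gradient is small, or a second-order stationary point (SOSP), where the Hessian is also nearly positive semidefinite. The worst-case complexity of both tasks is known. Finding a FOSP is CLS-complete on a box [2] and PLS-complete for bounded functions on $\mathbb R^d$ [3]. Kontogiannis et al. [1] proved that finding a SOSP on $\mathbb R^d$ is PLS-complete, and [4] extended this to linear constraints.

These results leave a gap between the theory and its motivation. The hardness in [1] comes entirely from the first-order condition. The reduction in [4] does use saddle points, but their curvature is exponentially small relative to the smoothness constant. None of the reductions tolerates noise much larger than its exponentially small accuracy. One could therefore hope that sharply curved saddles are always easy to escape, and that a little noise removes the hard instances, as it does for the simplex method [8]. This paper asks:

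*Is stationarity hard only for finely tuned functions, or is the hardness robust?*

**Our contributions in the context of related work.** We normalize the gradient to be 1-Lipschitz, so that all Hessian eigenvalues lie in $[-1,1]$. Our first result isolates the second-order condition.

**Theorem** (Informal version of Theorem 1). *For an absolute constant $\gamma>0$, finding a point with $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$ is PLS-complete. Hardness persists under every perturbation $q$ with $\nabla^2q\preceq\gamma I$, however large its gradient.*

No such statement is possible for FOSPs. Gradient descent reaches constant accuracy quickly, and an adversarial linear term can make any point stationary. For the same reason, the usual route from inapproximability to smoothed hardness [9] is closed. We nevertheless obtain hardness under random noise exponentially larger than the target accuracy.

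**Theorem** (Informal version of Theorem 2). *Finding an approximate FOSP of $f(x)+\langle c,x\rangle$, where $f$ is coercive and 1-smooth and $c$ is Gaussian, is CLS-complete under randomized reductions, at every noise level.*

| Problem | Earlier hardness | This paper |
|---|---|---|
| SOSP (PLS-complete) | exponentially small curvature tolerance, exact objective [1, 4] | constant tolerance, adversarial perturbation |
| FOSP, coercive or on a box (CLS-complete) | exact objective [2] | Gaussian perturbation |

*Table 1: The regimes in which the two problems are hard.*

We know of no earlier completeness theorem for these problems in a smoothed model. As in [1], the Lipschitz constant $\rho$ of the Hessian is given in binary, and it is exponentially large in our instances. For Theorem 1, a superpolynomial $\rho$ is unavoidable because of cubic regularization [5]. We make no claim about polynomially bounded $\rho$.

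**Technical overview.** Both proofs spread a local search over $n$ levels with geometrically increasing weights. Unless a solution has been found, some level can improve by a fixed fraction of *its own* weight.

For Theorem 1, we store the levels in an error-correcting code and make each coordinate periodic, with a period matched to its weight. An improving move then appears as constant negative curvature.

For Theorem 2, saddle points must also be made hard to find. We build a function whose critical points are either solutions or saddles of a known shape. In a sum of many copies, every unwanted critical point has many concave directions. We use these as the maximizing variables of a PPAD-hard min-max problem. Thus PLS hides the minima and PPAD hides the saddles. Finally, we represent each variable as an average of rapidly oscillating functions. Noise randomizes their phases and cancels in the average.

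Several ingredients have precedents. Geometric weights give hardness of approximate local search in [11], alternating between two stored solutions is standard in PLS reductions [12], and codes give constant-accuracy PPAD-hardness in [13]. Combining a PLS instance with a PPAD instance follows [2]. Lemma 6 adapts the idea of Bernasconi and Castiglioni [14] to an unconstrained setting, and we prove it in full.

**Further related work.** First-order methods avoid strict saddles asymptotically [7], while the efficient escape guarantees of [5, 6] depend polynomially on $\rho$. Oracle lower bounds for second-order stationarity appear in [19] and, for deterministic methods on functions with Lipschitz gradient, in [20]. Smoothed analysis gives strong upper bounds for local Max-Cut [16, 17], whereas Nash equilibria stay PPAD-hard under constant noise [10]. Cortild and Cartis [18] study smoothed complexity under random quadratic perturbations.

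## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. Fix a nondecreasing $C^5$ piecewise polynomial $S$ with rational coefficients, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Write $S_{a,b}(t)=S\big((t-a)/(b-a)\big)$.

### 2.1. Assumptions and definitions.

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The class $\mathcal F(B,L,\rho)$ contains the $L$-smooth functions with $|f|\le B$ and $\rho$-Lipschitz Hessian. Functions are given by Turing machines that evaluate $f$, $\nabla f$ and $\nabla^2f$ to any requested number of bits in polynomial time. Parameters are written in binary, and the regularity conditions are promises.

**Definition 1.** A point $x$ is an *$\varepsilon$-FOSP* if $\|\nabla f(x)\|\le\varepsilon$. It is an *$(\varepsilon,\gamma)$-SOSP* if also $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$.

The notion in [1] is the case $\gamma=\sqrt{\rho\varepsilon}$. A point *reveals* a solution of a search problem if a solution can be computed from it in polynomial time. Irrational quantities are computed to polynomially many bits; halving the tolerances absorbs the error.

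### 2.2. Notions from complexity theory.

**Problem 1: ITER**

**Require:** a circuit $C$ mapping the *nodes* $\{0,\dots,2^n-1\}$ to themselves, with $C(0)>0$. A node $v$ is *valid* if $C(v)>v$.

**Find:** a valid $v$ such that $C(v)$ is not valid.

**Problem 2: PURE-CIRCUIT**

**Require:** a set $V$ of wires, each the output of exactly one gate.

**Find:** values in $\{0,1,\bot\}$ for the wires that satisfy all gates:

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Problem 3: EITHER**

**Require:** an instance of ITER and an instance of PURE-CIRCUIT.

**Find:** a solution of one of them.

By padding, we assume that $n$ is large and $|V|\le n$. We use the following results.

- ITER is PLS-complete [21, 2], and PURE-CIRCUIT is PPAD-complete [15].
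- $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, so EITHER is CLS-complete. Finding an approximate KKT point of a smooth function on a box is in CLS [2].
- Finding an $(\varepsilon,\sqr{\rho\varepsilon})$-SOSP of $f\in\mathcal F(B,L,\rho)$ is in PLS [1, Theorem 1].

## 3 PLS-completeness of Finding SOSPs at Constant Accuracy

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Given an ITER instance and a rational $\zeta\in(0,1]$, one can construct in polynomial time a number $\rho$ and a function $f\in\mathcal F(\zeta,1,\rho)$ in dimension $O(n^2)$ such that $\|\nabla f\|\le\zeta$ everywhere, and every $x$ with $\lambda_{\min}(\nabla^2f(x))>-3\gamma$ reveals a solution. Consequently:*

*(a) For every fixed $\varepsilon>0$, finding an $(\varepsilon,\gamma)$-SOSP with $B=L=1$ is PLS-complete.*

*(b) For every $C^2$ function $q$ with $\nabla^2q\preceq\gamma I$, every $x$ with $\lambda_{\min}(\nabla^2(f+q)(x))\ge-\gamma$ reveals a solution.*

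In fixed dimension, random sampling solves the problem in (a); see Appendix A.5. Planar constructions such as those of [1, 4] therefore cannot be expected to prove the theorem.

### 3.1. Warm up: local search on many scales.

Keep a valid node $v_k$ on each level $k=0,\dots,n-1$, and set $v_n=0$. Let $\phi_k(v,v')$ be the integer
$$\lfloor v/2^k\rfloor-2\lfloor v'/2^{k+1}\rfloor$$
clipped to $[-1,2]$. It is nondecreasing in $v$. The *target* of level $k$ is
$$v_0^+=\max\{C(v_0),v_1\},\qquad v_k^+=\max\{v_{k-1},v_{k+1}\}\quad(k\ge1).$$

**Lemma 1** (Progress). *If $v_0$ is not a solution, then all targets are valid, and some level $k$ satisfies $\phi_k(v_k^+,v_{k+1})\ge\phi_k(v_k,v_{k+1})+1$.*

### 3.2. Components of the proof of Theorem 1.

**Registers.** Take a binary code $\mathrm{Enc}$ for $n$-bit strings, of length $\ell=\Theta(n)$, that can be encoded and decoded from $6\kappa\ell$ errors in polynomial time. Here $\kappa>0$ is an absolute constant [22]. For $y\in[0,1]^\ell$, put
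$$\operatorname{dist}(y,v)=\|y-\mathrm{Enc}(v)\|_1/\ell .$$
This is affine in $y$, with coefficients $\pm1/\ell$. At most one $v$ has $\operatorname{dist}(y,v)\le3\kappa$, and it is found by rounding $y$ and decoding.

A *register* is a pair $(e,y)\in[0,1]\times[0,1]^\ell$, consisting of a lock and a word. It *shows* each valid node $v$ with probability
$$e\,\big(1-S_{2\kappa,3\kappa}(\operatorname{dist}(y,v))\big),$$
and shows node $0$ with the remaining probability. Its penalty is
$$\operatorname{pen}(y)=1-\sum_{v\text{ valid}}\big(1-S_{\kappa,2\kappa}(\operatorname{dist}(y,v))\big)\in[0,1].$$
Each level has two registers. All registers act independently, and $v_k$ is the larger of the two nodes shown on level $k$.

**The cost.** Let $w_k=100^k$ and $\mu=10^{-4}$. On the cube of all register variables, define $g=\sum_kw_kg_k$, where
$$g_k=-\mathbb E\,\phi_k(v_k,v_{k+1})+\sum_{(e,y)\text{ on level }k}\Big(\mu\,\mathbb E\operatorname{dist}(y,v_k^+)+e\big(\tfrac13+5\operatorname{pen}(y)\big)\Big).$$
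A coordinate $i$ on level $k$ has weight $W_i=w_k$ if it is a lock, and $W_i=w_k/\ell$ otherwise.

**Lemma 2** (Regularity). *The function $g$ is $C^5$ and polynomial-time computable. For an absolute constant $A\ge1$, everywhere on the cube,*
$$|\partial_ig|\le AW_i,\qquad\sum_j|\partial_i\partial_jg|\le AW_i,\qquad|\partial_i^2g|\le AW_i/\ell .$$

Put $\delta=\mu/2$. A vertex $z$ of the cube is *stable* if $\partial_ig(z)\ge-\delta W_i$ whenever $z_i=0$, and $\partial_ig(z)\le\delta W_i$ whenever $z_i=1$.

**Lemma 3** (Stable vertices). *At a stable vertex, $v_0$ is deterministic and solves ITER.*

**From improving moves to curvature.** Fix a $C^5$ piecewise polynomial probability density supported in $[-\eta,\eta]$, where $\eta=\delta/(4A)$. Let $\beta$ be its convolution with the distance to $2\mathbb Z$. Let $\omega$ be its convolution with the 1-periodic extension of $t(1-t)/2$ from $[0,1]$. Then
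$$0\le\beta\le1,\qquad|\beta'|\le1,\qquad\omega''=\tfrac12|\beta''|-1 .$$
Moreover, $\beta''(t)>0$ implies $\beta(t)\le2\eta$, and $\beta''(t)<0$ implies $\beta(t)\ge1-2\eta$. Applying $\beta$ coordinatewise, define
$$G(t)=\frac4\delta\,g(\beta(t))+4\sum_iW_i\,\omega(t_i).$$

**Lemma 4** (Curvature). *For an absolute constant $A'$, we have $\sum_j|\partial_i\partial_jG|\le A'W_i$ everywhere. If $\partial_i^2G(t)>-2W_i$ for all $i$, then $\beta(t)$ rounds to a stable vertex.*

### 3.3. Proof of Theorem 1.

*Proof.* Let $W=\operatorname{diag}(W_i)$, and for a scale $s>0$ set
$$f(x)=\frac{s^2}{A'}\,G\big(W^{-1/2}x/s\big).$$
The Hessian of $f$ is $W^{-1/2}(\nabla^2G)W^{-1/2}/A'$. This symmetric matrix is similar to $W^{-1}\nabla^2G/A'$, whose absolute row sums are at most $1$. Hence $f$ is 1-smooth.

The function $G$ and its derivatives up to order three are bounded by $2^{O(n)}$. So some $s=\zeta2^{-O(n)}$ gives $|f|\le\zeta$ and $\|\nabla f\|\le\zeta$, with $\rho=2^{O(n)}/\zeta$.

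Set $3\gamma=2/A'$. If $\lambda_{\min}(\nabla^2f(x))>-3\gamma$, then every diagonal entry exceeds $-3\gamma$. This is the hypothesis of Lemma 4 at $t=W^{-1/2}x/s$, and Lemma 3 gives a solution.

This proves hardness in (a). Membership follows from [1], applied with accuracy $\min\{\varepsilon,\gamma^2/(4\rho)\}$. In (b), the hypotheses give $\lambda_{\min}(\nabla^2f(x))\ge-2\gamma$. ∎

## 4 CLS-completeness of Finding FOSPs after Perturbation

**Theorem 2.** *There is a polynomial $P$ with the following property. Given an EITHER instance and a rational $\sigma_0>0$, one can construct in polynomial time numbers $\varepsilon,\rho,\lambda>0$ and a 1-smooth function $f:\mathbb R^d\to\mathbb R$ with $\rho$-Lipschitz Hessian such that:*

*(a) The numbers $d$ and $1/\lambda$ are at most $P(n)$ and do not depend on $\sigma_0$. Also $\|\nabla f(x)-\lambda x\|\le\sigma_0$ for all $x$.*

*(b) Fix any $\sigma\ge\sigma_0$ and any $C^2$ function $q$ with $\|\nabla^2q\|\le1/P(n)$ everywhere. With probability at least $1-2^{-n}$ over $c\sim\mathcal N(0,\sigma^2I)$, every $\varepsilon$-FOSP of $f+q+\langle c,\cdot\rangle$ reveals a solution.*

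Neither the construction nor the decoder uses $q$ or $c$. In particular, $q$ may be a small random quadratic drawn independently of $c$.

### 4.1. Components of the proof of Theorem 2.

We pass through a problem in which each coordinate has its own scale and needs only inverse-polynomial accuracy on that scale.

**Definition 2** (Graded functions). Let $N\le\operatorname{poly}(n)$ and $1\le W_i\le2^{\operatorname{poly}(n)}$. A polynomial-time computable $C^3$ function
$$\Psi(z)=\tfrac12\sum_{i=1}^NW_iz_i^2+G(z)$$
is *graded* if every partial derivative of $G$ of order one to three is bounded by $\operatorname{poly}(n)$ times the least weight among the differentiated variables. A point is *$\tau$-critical* if $|\partial_i\Psi|\le\tau W_i$ for all $i$.

#### 4.1.1 A landscape of minima and explicit saddles.

We implement Lemma 1 again, now arranging that registers do not interact near critical points. Represent a node $v$ by the vertex $[v]\in\{0,12\}^n$ given by its bits. Level $k$ has three registers $y\in\mathbb R^n$, of *types* $(k,0)$, $(k,1)$ and $(k,2)$.

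The nodes $v_k$ are generated from the top down. Given $v_{k+1}$, a node $v$ is *admissible* for type $(k,h)$ if it is valid and $\phi_k(v,v_{k+1})\ge h$. Write $r_v=\|y-[v]\|$ and $\nu_v=(y-[v])/r_v$. Using its own independent coin, the register shows an admissible $v$ with probability $1-S_{1,2}(r_v)$, and otherwise shows nothing. Then $v_k$ is the largest node shown on level $k$, or $0$ if there is none.

Let $K$ be a large absolute constant and $Q=Kn$. Define a well profile $U$ by $U(3)=0$ and
$$U'(r)=S_{1/2,1}(r)\cdot b\,S(b),\qquad\text{where }b=(1+Q^2)(3-r).$$
We use these properties:

- $U'\ge0$ and $|U|=O(Q^2)$, and $U$ vanishes on $[3,\infty)$.
- $U'\ge Q^2$ on $[1,2]$.
- If $r>2$ and $U'(r)>1$, then $U''(r)=-1-Q^2$.

Fix a $C^5$ piecewise polynomial $\operatorname{sat}$ with $\operatorname{sat}(t)=t$ for $|t|\le20$, with $0\le\operatorname{sat}'\le1$, and with $|\operatorname{sat}|\le21$. Apply it coordinatewise. Let $\chi=S_{1,2}-S_{4,5}$. In the following formulas, $k$ is the level of $y$, and $v$ ranges over the nodes admissible for $y$:
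$$\Phi=\sum_yK^k\Big(\tfrac12\|y\|^2+\mathbb E\Big[\sum_vU(r_v)-\langle\operatorname{sat}(y),[v_k^+]\rangle\Big]\Big),$$
$$\alpha_y=\mathbb E\sum_v\chi(r_v),\qquad\psi_y=-\frac1Q\,\mathbb E\sum_v\chi(r_v)\Big(\langle\nu_v,y-[v_k^+]\rangle+U'(r_v)\Big).$$
Here $\alpha_y$ detects whether $y$ is on the rim of a well, and $\psi_y$ is a coordinate across that rim.

**Lemma 5** (Explicit saddles). *Suppose $\|\nabla_yΦ\|\le K^k$ for every register $y$ on every level $k$. Then:*

*(i) Near the point, all $v_k$ are deterministic and constant. Each $\alpha_y$ is constantly $0$ or constantly $1$. Each $\psi_y$ depends only on $y$, and vanishes if $\alpha_y=0$.*

*(ii) If $\alpha_y=1$, there is a direction $e$ of length $1/Q$ in register $y$ such that, at the point, $\partial_e\psi_y=1$ and $\partial_e\Phi=-K^k\psi_y$.*

*(iii) If $v_0$ does not solve ITER, then $\alpha_y=1$ for some $y$.*

#### 4.1.2 Hiding the saddles.

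**Lemma 6** (A hard saddle). *From a PURE-CIRCUIT instance one can construct in polynomial time an integer $m\le\operatorname{poly}(n)$ and a function*
$$H(u,p)=\tfrac12\|p\|^2-\tfrac12\|u\|^2+J(u,p),\qquad u,p\in\mathbb R^m,$$
*such that the derivatives of $J$ of orders one to three are bounded by $\operatorname{poly}(n)$, and every point with $\|\nabla H\|\le1/20$ reveals a solution.*

Take $3nm$ copies $\Phi_1,\dots,\Phi_{3nm}$ of $\Phi$ on disjoint variables. For a type $i$, let $\alpha_{ij}$ and $\psi_{ij}$ belong to its register in copy $j$. Define $u^i\in\mathbb R^m$ by
$$u^i_r=\sum_j\Big(1-S\big((\alpha_{i1}+\dots+\alpha_{ij}-r)^2\big)\Big)\psi_{ij}.$$
When Lemma 5 applies to all copies, $u_r^i$ equals $\psi_{ij}$ for the $r$-th copy $j$ with $\alpha_{ij}=1$, if that copy exists.

Add variables $p^i\in\mathbb R^m$ for each type. Writing $k(i)$ for the level of type $i$, set
$$\Psi=\sum_j\Phi_j+\sum_iK^{k(i)}\Big(\tfrac12\|p^i\|^2+\xi^2J\big(u^i/\xi,\;p^i/\xi\big)\Big).$$
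The coordinates of $p^i$ and of all registers of type $i$ receive weight $K^{k(i)}$.

**Lemma 7** (Graded hardness). *There are $\xi,\tau\ge1/\operatorname{poly}(n)$ such that $\Psi$ is graded and each of its $\tau$-critical points reveals a solution of EITHER.*

#### 4.1.3 Averaging out the noise.

**Lemma 8** (Averaging). *Let $\Psi$ be graded, let $1/\operatorname{poly}(n)\le\tau\le1$, and let $\sigma_0>0$. One can construct in polynomial time a number $\varepsilon_0>0$, a map $z:\mathbb R^d\to\mathbb R^N$, and an $L_0$-smooth function $F$ with $\|\nabla F(x)-x\|\le\sigma_0$, together with a Lipschitz bound for its Hessian, so that the following holds.*

*For every $\sigma\ge\sigma_0$ and every $C^2$ function $q$ with $\|\nabla^2q\|\le\eta_0$, with probability at least $1-2^{-n}$ over $c\sim\mathcal N(0,\sigma^2I)$, every $\varepsilon_0$-FOSP $x$ of $F+q+\langle c,\cdot\rangle$ has $z(x)$ $\tau$-critical for $\Psi$.*

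*Here $d$, $L_0\ge1$ and $1/\eta_0$ are bounded by $\operatorname{poly}(n)$ and do not depend on $\sigma_0$.*

### 4.2. Proof of Theorem 2.

*Proof.* Apply Lemma 8 to the function of Lemma 7. Set $f=F/L_0$, $\lambda=1/L_0$ and $\varepsilon=\varepsilon_0/L_0$, and choose $P(n)\ge\max\{d,L_0,L_0/\eta_0\}$. Part (a) is immediate.

An $\varepsilon$-FOSP of $f+q+\langle c,\cdot\rangle$ is an $\varepsilon_0$-FOSP of $F+L_0q+\langle L_0c,\cdot\rangle$. With the stated probability, Lemma 8 maps all such points to $\tau$-critical points of $\Psi$. Lemma 7 gives (b). ∎

### 4.3. Consequences for smoothed complexity.

A *smoothed polynomial-time algorithm* receives $f$, the accuracy parameters, $\sigma$, and access to the bits of $c\sim\mathcal N(0,\sigma^2I)$. For every $f$, it solves the problem for $f+\langle c,\cdot\rangle$ with probability at least $1/2$, in time polynomial in the input length and $1/\sigma$. On a box, the first-order condition is the approximate KKT condition. The second-order condition concerns the coordinates whose bounds are inactive.

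**Corollary 1.** *Consider $O(1)$-smooth functions that are either coercive on $\mathbb R^d$ or restricted to $[-1,1]^d$. A smoothed polynomial-time algorithm for FOSPs would give randomized polynomial-time algorithms for all of CLS. One for SOSPs, even with suitable constant tolerances, would do so for all of PLS.*

*Proof.* For FOSPs, use Theorem 2 with $q=0$. For SOSPs, use $f+\gamma\|x\|^2/2$ with $f$ from Theorem 1, and apply part (b) to $q=\gamma\|x\|^2/2+\langle c,x\rangle$. Sample the requested bits of $c$ with exponentially small statistical error, run the algorithm, and decode.

On the box, take $\sigma=\sigma_0=\lambda/(10\sqrt d)$ in the first case, and decrease $\varepsilon$ to at most $\lambda/10$. In the second case take $\zeta=\varepsilon=\gamma/10$ and $\sigma=\gamma/(10\sqrt d)$. With probability at least $1-e^{-d/2}$, we have $\|c\|\le2\sigma\sqrt d$. The outward derivative on every facet is then at least $0.7\lambda$, respectively $0.7\gamma$. So every $\varepsilon$-KKT point is interior, and the unconstrained argument applies. ∎

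Conversely, after rounding $c$, the perturbed instances of Theorem 2 with $q=0$ reduce to KKT on a sufficiently large box, which is in CLS. This gives completeness under randomized reductions.

## 5 Conclusion

The PLS-hardness of second-order stationarity and the CLS-hardness of first-order stationarity both survive perturbations exponentially larger than the earlier reductions allow. We leave three questions open. (a) Our constant $\gamma$ is small; does Theorem 1(a) hold for every $\gamma<1$? (b) Can $\lambda$ and the permitted curvature of $q$ in Theorem 2 be made constant? (c) Which explicit model classes realize such instances?

## A Proofs for Section 3

### A.1. Proof of Lemma 1.

Each target is a maximum of valid nodes, so it is valid. Abbreviate $\phi_k=\phi_k(v_k,v_{k+1})$.

If some $\phi_k=-1$, that level works, because $v_k^+\ge v_{k+1}$ and $\phi_k(v_{k+1},v_{k+1})\ge0$.

Otherwise let $k$ be the least level with $\phi_k\in\{0,1\}$. It exists because $v_n=0$ gives $\phi_{n-1}\in\{0,1\}$. It suffices to show that $\lfloor v_k^+/2^k\rfloor>\lfloor v_k/2^k\rfloor$. For $k=0$, this follows from $C(v_0)>v_0$. For $k\ge1$, we have $\phi_{k-1}=2$, so
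$$\lfloor v_{k-1}/2^{k-1}\rfloor\ge2\lfloor v_k/2^k\rfloor+2.$$
Hence $\lfloor v_{k-1}/2^k\rfloor>\lfloor v_k/2^k\rfloor$, and $v_k^+\ge v_{k-1}$. ∎

### A.2. Proof of Lemma 2.

The function $g_k$ involves only the at most six registers on levels $k-1$, $k$ and $k+1$. Near any point of the cube, each register can show at most two nodes, which are computable by decoding. Each expectation is therefore locally a sum of $O(1)$ terms.

It follows that $g_k$ is locally a polynomial of bounded size and bounded coefficients in the locks, the functions $\operatorname{dist}(y,v)$, and fixed step functions of these. This gives smoothness and computability.

Let $b_i=1$ for a lock and $b_i=\ell$ for a word coordinate. The chain rule gives
$$|\partial_{i_1}\cdots\partial_{i_j}g_k|=O\big(1/(b_{i_1}\cdots b_{i_j})\big),\qquad j\le5.$$
A coordinate occurs in at most three terms $w_kg_k$, each with $w_k\le100\,b_iW_i$. Also $\sum_j1/b_j\le12$ over the variables of one term. These facts give the first two bounds, and the third for word coordinates. Finally, $g$ is affine in each lock. ∎

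### A.3. Proof of Lemma 3.

Consider a register $(e,y)$ on level $k$. Let $D\in[0,3]$ be the increase of $\mathbb E\,\phi_k$ when $e$ changes from $0$ to $1$. The same change alters the $\phi_{k-1}$ term by at most $3w_{k-1}$. It alters the distance terms by at most $2\mu(w_{k-1}+w_k+w_{k+1})$. These sum to less than $w_k/10$. Since $g$ is affine in $e$,
$$\Big|\frac{\partial_eg}{w_k}-\Big(\frac13+5\operatorname{pen}(y)-D\Big)\Big|\le\frac1{10}.\tag{1}$$

Now fix a stable vertex, and call a register *locked* if $e=1$.

1. By (1), a locked register has $\operatorname{pen}(y)<1$. Its word is thus within distance $2\kappa$ of a valid codeword, and it shows that node with certainty. An unlocked register shows $0$. So all $v_k$ and $v_k^+$ are deterministic.

2. If both registers of a level were locked, one of them would have $D=0$. This contradicts (1) and stability. So every level has an unlocked register.

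3. The word of an unlocked register enters $g$ only through $w_k\mu\operatorname{dist}(y,v_k^+)$. The partial derivatives of this term are $\pm\mu W_i$, and $\mu>\delta$. Stability forces $y=\mathrm{Enc}(v_k^+)$.

Suppose $v_0$ is not a solution, and take $k$ from Lemma 1. An unlocked register on level $k$ has $\operatorname{pen}(y)=0$ and $D\ge1$. Then (1) gives $\partial_eg<-w_k/2$, contradicting stability. ∎

### A.4. Proof of Lemma 4.

For $i\ne j$, we have $\partial_i\partial_jG=(4/\delta)\beta'(t_i)\beta'(t_j)\,\partial_i\partial_jg$. On the diagonal,
$$\partial_i^2G=\frac4\delta\Big(\beta''(t_i)\,\partial_ig+\beta'(t_i)^2\,\partial_i^2g\Big)+\big(2|\beta''(t_i)|-4\big)W_i .$$
The first claim follows from Lemma 2, since $\beta$ is a fixed function.

As $n$ is large, $\ell\ge4A/\delta$, so $(4/\delta)|\partial_i^2g|\le W_i$. Thus $\partial_i^2G>-2W_i$ implies
$$\frac4\delta\,\beta''(t_i)\,\partial_ig+2|\beta''(t_i)|W_i>0.$$
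Hence $\beta''(t_i)\ne0$ and
$$\operatorname{sign}(\beta''(t_i))\,\partial_ig(\beta(t))>-\delta W_i/2.$$

Set $z_i=0$ where $\beta''(t_i)>0$, and $z_i=1$ elsewhere. Then $\|z-\beta(t)\|_\infty\le2\eta$. By Lemma 2, passing from $\beta(t)$ to $z$ changes $\partial_ig$ by at most $2\eta AW_i=\delta W_i/2$. So $z$ is stable. ∎

### A.5. Constant accuracy in fixed dimension.

This is the classical Alexandrov contact-set argument. Let $f\in\mathcal F(B,L,\rho)$, and put $a=\min\{\gamma,\varepsilon^2/(4B)\}$ and $R=2\sqrt{B/a}$.

For $\|y\|\le R$, let $x$ minimize $f+\frac a2\|\cdot-y\|^2$. Then $\|x-y\|\le R$, the point $x$ is an $(\varepsilon,\gamma)$-SOSP, and $y=x+\nabla f(x)/a$. The last map is $(1+L/a)$-Lipschitz. Comparing volumes, SOSPs occupy at least a $(2+2L/a)^{-d}$ fraction of the ball of radius $2R$.

## B Proofs for Section 4

### B.1. Proof of Lemma 5.

*Part (i).* We show, from the top level down, that no register has $r_v\in[1,2]$ for an admissible $v$. Assume this above level $k$. Then $v_{k+1}$ and the admissible sets on level $k$ are deterministic.

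Suppose a register $y$ on level $k$ has $r_v\in[1,2]$, and differentiate $\Phi$ along $\nu_v$. There are three contributions.

- The well contributes at least $Q^2K^k$.
- The explicit occurrences of $y$ in its quadratic and inner-product terms contribute at least $-(12\sqrt n+2)K^k$.
- The probability that $y$ shows $v$ changes at rate $O(1)$. This event affects only the inner-product terms on levels $k$ and $k+1$, and the expectations on lower levels. These terms have total size $O(nK^{k+1}+Q^2K^{k-1})$.

The implied constants do not depend on $K$. The derivative is therefore at least $\big(1-O(1/K)\big)Q^2K^k$. For large $K$ this exceeds $K^k$, a contradiction.

The excluded shells are closed, so all $v_k$ are deterministic and constant in a neighborhood. There, $\Phi$ is a sum of functions of single registers, and
$$K^{-k}\nabla_y\Phi=y-\operatorname{sat}'(y)\odot[v_k^+]+\sum_{v\text{ admissible}}U'(r_v)\nu_v,\tag{2}$$
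where $\odot$ is the coordinatewise product.

If $r_v\in[4,5]$ for an admissible $v$, then (2) equals $y-[v_k^+]$. Its norm is at least $4$, which is again impossible. So $y$ avoids both transition regions of $\chi$, and (i) follows.

*Part (ii).* If $\alpha_y=1$, then $2<r_v<4$ for exactly one admissible $v$. Now (2) equals $y-[v_k^+]+U'(r_v)\nu_v$. This vector has norm at most $1$, while $\|y-[v_k^+]\|>2$. Hence $U'(r_v)>1$, and so $U''(r_v)=-1-Q^2$.

Take $e=\nu_v/Q$. By (2), $\partial_e\Phi=-K^k\psi_y$. Since $\nu_v$ is constant along $e$,
$$\partial_e\psi_y=-\big(1+U''(r_v)\big)/Q^2=1.$$

*Part (iii).* Take $k$ from Lemma 1, and let $h=\phi_k(v_k,v_{k+1})+1\in\{0,1,2\}$. The target $v_k^+$ is admissible for the register $y$ of type $(k,h)$. That register shows nothing, since otherwise $\phi_k(v_k,v_{k+1})\ge h$. Thus $r_v>2$ for every admissible $v$, including $v_k^+$.

Suppose all these distances were at least $3$. Then the sum in (2) vanishes. Every coordinate of $y$ is then at most $13$ in absolute value, so $\operatorname{sat}'(y)=1$ and $\|y-[v_k^+]\|\le1$. This is a contradiction. Hence $2<r_v<3$ for some admissible $v$, and $\alpha_y=1$. ∎

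### B.2. Proof of Lemma 6.

Define $T:\mathbb R^V\to[0,1]^V$ gate by gate.

- At the output of a NOR gate with inputs $i,j$, its value is $(1-S_{0.1,0.9}(z_i))(1-S_{0.1,0.9}(z_j))$.
- At the outputs of a PURIFY gate with input $i$, its values are $S_{0.1,0.5}(z_i)$ and $S_{0.5,0.9}(z_i)$.

Call $z$ *consistent* if $|z_i-T_i(z)|\le0.1$ whenever $T_i(z)\in\{0,1\}$. A consistent point gives a solution: read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and the rest as $\bot$.

Let $\Lambda$ be a large constant multiple of $n^3$. Introduce $x_{il},y_{il}\in\mathbb R^V$ for $i\in V$ and $l=-\Lambda,\dots,\Lambda$. Put $R_i=\sum_l\|y_{il}\|^2$ and $b_i=S_{1,2}(R_i)$. Define
$$J=\sum_i\big(1-S_{3,4}(R_i)\big)\sum_l\Big(\frac l{200}\|y_{il}\|^2-T_i(b)\,\langle T(x_{il}),y_{il}\rangle\Big),\qquad H=\langle x,y\rangle+J.$$
The cutoffs make all derivatives of $J$ up to order three polynomially bounded. The orthogonal substitution $x=(p+u)/\sqrt2$, $y=(p-u)/\sqrt2$ puts $H$ in the required form.

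Suppose $\|\nabla H\|\le1/20$. We show that $b$ or some $x_{il}$ is consistent.

If $T_i(b)=0$, then $\nabla_{x_{il}}H=y_{il}$ for all $l$. So $R_i\le1$ and $b_i=0$.

If $b$ is not consistent, there is therefore an $i$ with $T_i(b)=1$ and $b_i<1$. Then $R_i<2$, and
$$\nabla_{y_{il}}H=x_{il}-T(x_{il})+\Big(\frac l{100}+\Delta\Big)y_{il},$$
where
$$\Delta=-2S_{1,2}'(R_i)\sum_j\big(1-S_{3,4}(R_j)\big)\,\partial_iT_j(b)\sum_{l'}\langle T(x_{jl'}),y_{jl'}\rangle$$
does not depend on $l$. Only indices with $R_j\le4$ contribute. By Cauchy–Schwarz, $|\Delta|=O(n^{3/2}\sqrt\Lambda)$, which is at most $\Lambda/100$.

Choose $l$ with $|l/100+\Delta|\le1/200$. Then
$$\|x_{il}-T(x_{il})\|\le\frac1{20}+\frac{\sqrt2}{200}<0.1,$$
so $x_{il}$ is consistent. ∎

### B.3. Proof of Lemma 7.

*Regularity.* Near any point, each register is within distance $5$ of at most one vertex. Every expectation in Section 4.1.1 is then multi-affine in the at most $3n$ probabilities of the registers' coins. For fixed coin outcomes, the quantity being averaged and its derivatives up to order three are polynomially bounded. The same therefore holds for the expectations, and for the vectors $u^i$. These bounds do not depend on $\xi$.

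The nodes $v_{n-1},\dots,v_0$ form a Markov chain with at most four possible states per level. So the expectations and their derivatives can be computed in polynomial time.

Apart from the quadratic part, each term of $\Psi$ with coefficient $K^k$ depends only on variables of weight at least $K^{k-1}$. Hence $\Psi$ is graded for any inverse-polynomial $\xi$.

For the same reason, the $J$ terms contribute at most $\xi\operatorname{poly}(n)K^k$ to the gradient in a register on level $k$. This polynomial does not depend on $\xi$. Choose $\xi\le1$ so that the contribution is at most $K^k/2$, and let $\tau=\xi/(40mn)$.

*Decoding.* At a $\tau$-critical point, every copy satisfies the hypothesis of Lemma 5, since $\tau\sqrt n\le1/2$. If $v_0$ solves ITER in some copy, we are done.

Otherwise every copy has a register with $\alpha_y=1$. There are $3n$ types and $3nm$ copies, so some type $i$ has at least $m$ such registers. Let $k=k(i)$, and let $e_r$ be the direction from Lemma 5(ii) in the $r$-th of them.

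By Lemma 5(i), moving along $e_r$ changes $u_r^i$ at rate $1$ and changes no other coordinate of any $u^{i'}$. Therefore, with the derivatives of $J$ and $H$ evaluated at $(u^i/\xi,p^i/\xi)$,
$$\partial_{e_r}\Psi=K^k\big(-u_r^i+\xi\,\partial_{u_r}J\big)=K^k\xi\,\partial_{u_r}H,\qquad\partial_{p_r^i}\Psi=K^k\xi\,\partial_{p_r}H.$$
Both derivatives of $\Psi$ are at most $\tau K^k$ in absolute value, because $\|e_r\|_1\le\sqrt n/Q\le1$. Thus $\|\nabla H\|\le\sqrt{2m}\,\tau/\xi\le1/20$, and Lemma 6 gives a solution of PURE-CIRCUIT. ∎

### B.4. Proof of Lemma 8.

*Construction.* Write $\Psi=\frac12\sum W_iz_i^2+G$, and let $A\ge1$ be the polynomial bound of Definition 2. Set
$$R=4A,\qquad\delta=\frac\tau{2R},\qquad\eta_0=\frac{\delta^2}{24N},\qquad h=\frac\delta{16}\sqrt{\frac{W_{\min}}{NW_{\max}}}.$$
Let $M\ge2n+2$ be an integer, fixed below, and let $d=NM$. Put $s_i=sR\sqrt{W_i/(2M)}$, choosing $s>0$ so that $s_{\max}\le\sigma_0/(130d)$. Define
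$$z_i(x)=\frac RM\sum_{l=1}^M\cos\frac{x_{il}}{s_i},\qquad F(x)=\tfrac12\|x\|^2+s^2G(z(x)),\qquad\varepsilon_0=\frac{\delta s_{\min}}{16}.$$
With $\theta_{il}=x_{il}/s_i$, we have
$$\frac{\partial F}{\partial x_{il}}=x_{il}-a_i(x)\,s_i\sin\theta_{il},\qquad a_i(x)=\frac{2\,\partial_iG(z(x))}{RW_i}\in[-\tfrac12,\tfrac12].\tag{3}$$
In particular $\|\nabla F(x)-x\|\le\sigma_0$. Moreover,
$$\nabla^2F=\operatorname{diag}(1-a_i\cos\theta_{il})+s^2\sum_{i,j}\partial_i\partial_jG\;\nabla z_i\nabla z_j^{\top}.$$
The vectors $\nabla z_i$ have disjoint supports and satisfy $\|\nabla z_i\|^2\le2/(s^2W_i)$. Also $|\partial_i\partial_jG|\le A\sqrt{W_iW_j}$. So $F$ is $L_0$-smooth with $L_0=2AN+2$. The chain rule bounds its third derivatives by a number with polynomially many bits.

*Freezing the coefficients.* For a fixed $a\in[-\frac12,\frac12]^N$, let
$$V_a(x)=\tfrac12\|x\|^2+q(x)+\sum_{i,l}a_is_i^2\cos\theta_{il}.$$
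Its Hessian lies between $\frac14I$ and $2I$, so $\nabla V_a$ is a diffeomorphism of $\mathbb R^d$. The point $X_a=(\nabla V_a)^{-1}(-c)$ has density proportional to
$$\exp\Big(-\frac{\|\nabla V_a(x)\|^2}{2\sigma^2}\Big)\det\nabla^2V_a(x).$$
Since $1-a_i\cos\theta_{il}\ge\frac12$ and $\|\nabla^2q\|\le\eta_0\le\frac14$,
$$e^{-4\eta_0d}\le\frac{\det\nabla^2V_a(x)}{\prod_{i,l}(1-a_i\cos\theta_{il})}\le e^{2\eta_0d}.$$

Tile $\mathbb R^d$ by boxes with side $2\pi s_i$ in coordinate $(i,l)$. Call a box *central* if $\|\nabla V_a\|\le2\sigma\sqrt d$ at one of its points. Across any box, $\nabla V_a$ varies by at most $4\pi s_{\max}\sqrt d\le\sigma/(10\sqrt d)$. On a central box, the Gaussian factor therefore varies by a factor less than $e$.

Conditioned on $X_a$ lying in a given central box, its law is thus at most $e^{1+6\eta_0d}$ times a product law. Under that product law, the phases $\theta_{il}$ are independent, with density $(1-a_i\cos\theta)/(2\pi)$ on one period. In particular $\mathbb E\cos\theta_{il}=-a_i/2$, the classical average for Kepler's equation.

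Call $a$ *bad* if $|z_i(X_a)/R+a_i/2|>\delta$ for some $i$. If $\|c\|\le2\sigma\sqrt d$, then $X_a$ lies in a central box. Hoeffding's inequality therefore gives
$$\Pr\big[a\text{ is bad and }\|c\|\le2\sigma\sqrt d\,\big]\le2N\,e^{1+6\eta_0NM-M\delta^2/2}=2eN\,e^{-M\delta^2/4}.$$

*A union bound.* Take an $h$-net of $[-\frac12,\frac12]^N$ in the maximum norm, with at most $(2+1/h)^N$ points. This number is $2^{\operatorname{poly}(n)}$ and does not depend on $M$ or $\sigma_0$. Also $\Pr[\|c\|>2\sigma\sqrt d]\le e^{-d/2}$. We can therefore fix $M\le\operatorname{poly}(n)$ so that, with probability at least $1-2^{-n}$, no net point is bad.

Assume this event, and let $x$ be any $\varepsilon_0$-FOSP of $F+q+\langle c,\cdot\rangle$. Choose a net point $a$ with $\|a-a(x)\|_\infty\le h$. By (3),
$$\|\nabla V_a(x)+c\|\le\varepsilon_0+hs_{\max}\sqrt d.$$
Strong convexity gives $\|x-X_a\|\le4(\varepsilon_0+hs_{\max}\sqrt d)$. The function $z_i/R$ is $1/(s_i\sqrt M)$-Lipschitz, so its values at $x$ and $X_a$ differ by at most $\delta/2$. Hence
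$$\Big|\frac{z_i(x)}R+\frac{a_i(x)}2\Big|\le\delta+\frac\delta2+\frac h2\le2\delta .$$
Multiplying by $RW_i$ gives $|W_iz_i(x)+\partial_iG(z(x))|\le\tau W_i$ for all $i$. Thus $z(x)$ is $\tau$-critical for $\Psi$. ∎
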